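\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Beta}{Beta}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dir}{\mathcal{M}_{\mathrm{Dir}}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Differential Privacy\\ for Data-Driven Markov Chain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain fitted to user data can be privatized by replacing each row of its transition matrix with a Dirichlet sample. Benvenuti et al.\ (2026) gave an explicit $(\epsilon,\delta)$ guarantee for this method. Their proof solves a constrained optimization problem, using a digamma-based lemma and a Karush--Kuhn--Tucker analysis from earlier work. We give a self-contained proof of the same guarantee that needs no optimization, differentiation, or convexity. It writes the ratio of two normalizing constants as a quotient of two Euler integrals and then uses the fact that $t^a$ decreases in $a$ for $0<t<1$. The proof works for every positive concentration parameter. It also yields the exact worst-case privacy loss on the chosen set of outputs, which is below the published bound when there are at least four categories.
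\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Transition probabilities are commonly estimated by counting events in user records, so a published Markov chain can expose those records. The Dirichlet mechanism \citep{gohari2019,gohari2021} limits this exposure by replacing a stochastic vector with a random stochastic vector that has the same mean. The main theorem of \citet[Theorem~1]{benvenuti2026} gives privacy parameters for this mechanism when its input is a vector of normalized counts. Their guarantee for Markov chains applies that theorem to each row.

The work in the theorem lies in bounding a ratio of Dirichlet normalizing constants over all pairs of adjacent inputs. The existing proof does so in three stages. A lemma based on the digamma function fixes the total mass of the two coordinates that change. The Karush--Kuhn--Tucker (KKT) conditions then reduce the remaining two-variable problem to four candidate points. Finally, the candidates are compared.

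In this paper, we replace all three stages with one identity. Changing a record moves a fixed amount $s$ from one Dirichlet parameter to another, say from $(a+s,b)$ to $(a,b+s)$. The normalizing constant is then multiplied by
\[
\frac{\Gamma(a)\,\Gamma(b+s)}{\Gamma(a+s)\,\Gamma(b)}
=\frac{\int_0^1 t^{a-1}(1-t)^{s-1}\,dt}{\int_0^1 t^{b-1}(1-t)^{s-1}\,dt}.
\]
The right side visibly decreases in $a$ and increases in $b$. Inserting a lower bound on $a$ and an upper bound on $b$ gives the published expression.

The paper makes the following contributions:
\begin{itemize}
\item We prove the privacy theorem of \citet{benvenuti2026} from this identity, with the same $\epsilon$ and $\delta$ and without their lower bound on the concentration parameter (Theorem~\ref{thm:dp}).
\item We read off the exact worst-case privacy loss from the same proof (Corollary~\ref{cor:sharp}).
\item We deduce their guarantee for Markov chain models directly (Theorem~\ref{thm:mc}).
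\end{itemize}

\paragraph{Related Work}
The closest argument is that of \citet[Lemmas~3 and~4]{gohari2019}, which \citet{benvenuti2026} adapt to databases, citing its journal version for the first two stages above. We know of no other proof of their bound. We keep two elementary steps from that argument: canceling the common factors of two densities, and bounding the ratio of two output coordinates. The monotonicity of $\Gamma(a+s)/\Gamma(a)$ is also not new. It is a classical consequence of the log-convexity of $\Gamma$ \citep{artin1964}, and \citet{gohari2019} derive it from the digamma function for their first stage. Our observation is that, in the variables $a$ and $b$ above, this monotonicity settles the entire problem, and that Euler's integral makes it immediate.

Other analyses concern different guarantees. \citet{dimitrakakis2017} study posterior sampling, where the shift is $s=1$ and the Gamma functions cancel to a quotient of linear terms. \citet{gohari2021kick} treat $2$-norm adjacency by bounding the two normalizing constants separately, which produces a different $\epsilon$. \citet{geumlek2017} and \citet{ponnoprat2023} work with R\'enyi differential privacy. For Markov chains, \citet{fallin2023} apply Dirichlet noise when the transition probabilities are themselves sensitive, and \citet{gupta2026} obtain sample complexity bounds for other mechanisms.

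\paragraph{Notation}
We write $[n]=\{1,\ldots,n\}$ and let $\Gamma$ be the Gamma function. The only property of $\Gamma$ used in the proofs, apart from its positivity, is Euler's formula \citep{artin1964}: for $a,b>0$,
\begin{equation}\label{eq:euler}
\Beta(a,b):=\int_0^1 t^{a-1}(1-t)^{b-1}\,dt=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}.
\end{equation}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

This section recalls the setting of \citet{benvenuti2026} and poses the two problems that we address.

\subsection{Unit Simplex}

\begin{definition}[Unit Simplex and Bordered Unit Simplex]
For $n\geq3$ and $\eta>0$, set
\[
\Delta_n=\Big\{x\in[0,1]^n \;\Big|\; \sum_{\ell=1}^n x_\ell=1\Big\},
\qquad
\Delta_n^{(\eta)}=\{x\in\Delta_n\mid x_\ell\geq\eta\text{ for all }\ell\in[n]\}.
\]
\end{definition}

Every coordinate of a point of $\Delta_n^{(\eta)}$ lies in $[\eta,\,1-(n-1)\eta]$.

\subsection{Databases and Queries}

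A database $D$ is a list of $N$ records, and there are $n\geq3$ categories.

\begin{assumption}\label{ass:cat}
Every record has a unique category.
\end{assumption}

The count vector $C(D)\in\Delta_n$ lists the fraction of records in each category. For a fixed $\eta>0$, we call $D$ \emph{admissible} if $C(D)\in\Delta_n^{(\eta)}$. We write $\mathcal C$ for the finite set of count vectors of admissible databases of size $N$. We assume that $\mathcal C$ is nonempty, which forces $N\geq n$.

To model a Markov chain, one uses a database $\D=(D_1,\ldots,D_m)$ made of blocks of fixed sizes $N_1,\ldots,N_m$. Block $D_r$ records the departures from state $r$, and the categories are the destinations. When $m=n$, the rows $C(D_1),\ldots,C(D_n)$ form the empirical transition matrix. We call $\D$ admissible if each block $D_r$ is admissible for its own parameter $\eta_r$.

\subsection{Differential Privacy}

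Two databases of the same size (or the same block sizes) are \emph{adjacent} if one is obtained from the other by changing a single record. As in the proof of \citet[Section~C.1]{benvenuti2026}, both databases in an adjacent pair are required to be admissible.

\begin{definition}[Differential Privacy; \citealp{dwork2014}]
A mechanism $\M$ is $(\epsilon,\delta)$-differentially private if
$\prob{\M(\D)\in T}\leq e^{\epsilon}\,\prob{\M(\D')\in T}+\delta$
for all adjacent $\D,\D'$ and all Borel sets $T$.
\end{definition}

\begin{definition}[Probabilistic Differential Privacy; \citealp{machanavajjhala2008}]\label{def:pdp}
A mechanism $\M$ whose outputs have densities is $(\epsilon,\delta)$-probabilistically differentially private if its output space has a partition into sets $\Omega_1,\Omega_2$ such that
\begin{enumerate}
\item[(i)] $\prob{\M(D)\in\Omega_2}\leq\delta$ for every admissible $D$, and
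\item[(ii)] for all adjacent $D,D'$, the density of $\M(D)$ is at most $e^\epsilon$ times the density of $\M(D')$ at every point of $\Omega_1$.
\end{enumerate}
\end{definition}

\subsection{Problem Statements}

\begin{problem}\label{prob:vec}
Derive the privacy parameters of the Dirichlet mechanism on count vectors directly from its density.
\end{problem}

\begin{problem}\label{prob:mc}
Transfer these parameters to a privatized transition matrix.
\end{problem}

\section{DIRICHLET MECHANISM FOR COUNT VECTORS}

We begin with Problem~\ref{prob:vec}, which concerns a single block.

\begin{definition}[Dirichlet Mechanism; \citealp{gohari2021}]
Given $k>0$ and $p\in\Delta_n$ with positive entries, $\Dir^{(k)}(p)$ is the random point of $\Delta_n$ with density
\begin{equation}\label{eq:density}
f_p(x)=\Gamma(k)\prod_{\ell=1}^n\frac{x_\ell^{\,kp_\ell-1}}{\Gamma(kp_\ell)}
\end{equation}
with respect to $dx_1\cdots dx_{n-1}$.
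\end{definition}

For a parameter $\gamma>0$, we use the partition $\Omega_1=\Delta_n^{(\gamma)}$ and $\Omega_2=\Delta_n\setminus\Omega_1$ of \citet{benvenuti2026}, together with their parameter ranges.

\begin{assumption}\label{ass:par}
We have $0<\gamma\leq\frac1{n-1}$ and $0<\eta<\frac14$.
\end{assumption}

Since $N\geq3$, this gives $1-2\eta-\frac1N>0$, so the Beta functions below are defined. We read $\log0$ as $-\infty$; this arises only when $\Omega_1$ is empty. Proofs are collected in Appendix~\ref{ap:proofs}.

\begin{theorem}[Solution to Problem~\ref{prob:vec}]\label{thm:dp}
Let Assumptions~\ref{ass:cat} and~\ref{ass:par} hold, and let $k>0$. Then $D\mapsto\Dir^{(k)}(C(D))$ is $(\epsilon,\delta)$-probabilistically differentially private for every $\epsilon\geq0$ that satisfies
\begin{equation}\label{eq:eps}
\epsilon\geq
\log\frac{\Beta\big(k\eta,\;k(1-2\eta)\big)}{\Beta\big(k(\eta+\frac1N),\;k(1-2\eta-\frac1N)\big)}
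+\frac kN\log\frac{1-(n-1)\gamma}{\gamma},
\end{equation}
with
\begin{equation}\label{eq:delta}
\delta=1-\min_{p\in\mathcal C}\prob{\Dir^{(k)}(p)\in\Omega_1}.
\end{equation}
\end{theorem}

This is Theorem~1 of \citet{benvenuti2026} with their hypothesis $k\geq\frac{3}{2\eta}$ removed. Taking the minimum in~\eqref{eq:delta} over any larger set of inputs can only increase $\delta$, so that version follows as well. The requirement that both adjacent databases be admissible is needed for this partition, as Appendix~\ref{ap:adm} shows.

For a given $n$, the proof loses only in replacing $(n-1)\eta$ by $2\eta$. Omitting that step gives the exact answer.

\begin{corollary}[Sharp Solution to Problem~\ref{prob:vec}]\label{cor:sharp}
Let Assumption~\ref{ass:cat} hold, and let $k,\eta,\gamma>0$ satisfy $n\eta+\frac1N\leq1$ and $\gamma\leq\frac1n$. Then the conclusion of Theorem~\ref{thm:dp} holds with $\epsilon$ equal to
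\[
\epsilon^\sharp=
\log\frac{\Beta\big(k\eta,\;k(1-(n-1)\eta)\big)}{\Beta\big(k(\eta+\frac1N),\;k(1-(n-1)\eta-\frac1N)\big)}
+\frac kN\log\frac{1-(n-1)\gamma}{\gamma}.
\]
For $n\geq4$, this is strictly less than the right side of~\eqref{eq:eps}. If $N\eta$ is an integer, then $\epsilon^\sharp$ is the maximum of $\log\big(f_{C(D)}(x)/f_{C(D')}(x)\big)$ over adjacent $D,D'$ and $x\in\Omega_1$.
\end{corollary}

Rounding $\eta$ up to a multiple of $1/N$ does not change which databases are admissible, so the integrality condition is only a normalization. The corollary is exact for the partition $\Omega_1,\Omega_2$; it makes no claim about other partitions.

\section{DIFFERENTIAL PRIVACY FOR MARKOV CHAIN MODELING}

We turn to Problem~\ref{prob:mc}. Given $\D=(D_1,\ldots,D_m)$, let $\tilde P(\D)$ be the random matrix whose rows are independent and whose $r$th row is $\Dir^{(k_r)}(C(D_r))$.

\begin{theorem}[Solution to Problem~\ref{prob:mc}]\label{thm:mc}
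For each $r\in[m]$, let $(\epsilon_r,\delta_r)$ be given by Theorem~\ref{thm:dp} or Corollary~\ref{cor:sharp} with parameters $N_r,k_r,\eta_r,\gamma_r$. Then $\tilde P$ is $(\max_r\epsilon_r,\max_r\delta_r)$-differentially private.
\end{theorem}

The case $m=n$ contains Theorem~3 of \citet{benvenuti2026}, and the case $m=1$ gives ordinary differential privacy for one count vector. The proof is the standard parallel composition argument \citep{mcsherry2009}, combined with the usual passage from probabilistic to ordinary differential privacy. We include it for completeness.

\section{CONCLUSION}

The privacy guarantee for Dirichlet-based Markov chain modeling follows from the monotonicity of one Euler integral. This removes the optimization argument from the analysis and identifies the worst-case pair of databases. We have not revisited the accuracy bounds of \citet{benvenuti2026} or their method for evaluating $\delta$ numerically, neither of which is needed for the privacy theorems.

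\appendix

\section{Omitted Proofs}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:dp}}

Condition (i) of Definition~\ref{def:pdp} holds by the definition of $\delta$. For condition (ii), put $s=k/N$. For $a,b>0$, Euler's formula~\eqref{eq:euler} gives
\begin{equation}\label{eq:F}
F(a,b):=\frac{\Gamma(a)\,\Gamma(b+s)}{\Gamma(a+s)\,\Gamma(b)}
=\frac{\Beta(a,b+s)}{\Beta(a+s,b)}
=\frac{\int_0^1 t^{a-1}(1-t)^{s-1}\,dt}{\int_0^1 t^{b-1}(1-t)^{s-1}\,dt}.
\end{equation}
Since $0<t<1$, the last form shows that $F$ is strictly decreasing in $a$ and strictly increasing in $b$.

Let $p,q\in\Delta_n^{(\eta)}$ be the count vectors of adjacent databases, and let $x\in\Omega_1$. If $p=q$, there is nothing to prove. Otherwise the changed record moves from a category $i$ to a category $j\neq i$. Then $kp_i=kq_i+s$ and $kq_j=kp_j+s$, and all other coordinates agree. Hence~\eqref{eq:density} gives
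\begin{equation}\label{eq:ratio}
\frac{f_p(x)}{f_q(x)}=F(kq_i,\,kp_j)\left(\frac{x_i}{x_j}\right)^{s}.
\end{equation}
Because $q\in\Delta_n^{(\eta)}$ and $x\in\Delta_n^{(\gamma)}$, we have
\begin{equation}\label{eq:bounds}
q_i\geq\eta,\qquad
p_j=q_j-\tfrac1N\leq1-(n-1)\eta-\tfrac1N,\qquad
\frac{x_i}{x_j}\leq\frac{1-(n-1)\gamma}{\gamma}.
\end{equation}
As $n-1\geq2$, the monotonicity of $F$ yields
\[
\frac{f_p(x)}{f_q(x)}\leq
F\big(k\eta,\;k(1-2\eta-\tfrac1N)\big)\left(\frac{1-(n-1)\gamma}{\gamma}\right)^{k/N}.
\]
By the Beta form in~\eqref{eq:F}, the logarithm of this bound is the right side of~\eqref{eq:eps}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sharp}}

Inserting~\eqref{eq:bounds} into~\eqref{eq:ratio}, without replacing $n-1$ by $2$, bounds the density ratio by
\[
F\big(k\eta,\;k(1-(n-1)\eta-\tfrac1N)\big)\left(\frac{1-(n-1)\gamma}{\gamma}\right)^{k/N}=e^{\epsilon^\sharp}.
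\]
The hypotheses give $1-(n-1)\eta-\frac1N\geq\eta$ and $1-(n-1)\gamma\geq\gamma$. Since $F(a,a)=1$, it follows that $\epsilon^\sharp\geq0$, which covers the case $p=q$. The strict improvement for $n\geq4$ holds because $F$ is strictly increasing in $b$.

If $N\eta$ is an integer, then
\[
p=\big(\eta+\tfrac1N,\;1-(n-1)\eta-\tfrac1N,\;\eta,\ldots,\eta\big),
\qquad
q=\big(\eta,\;1-(n-1)\eta,\;\eta,\ldots,\eta\big)
\]
are count vectors of adjacent admissible databases. With $i=1$, $j=2$, and $x=(1-(n-1)\gamma,\gamma,\ldots,\gamma)\in\Omega_1$, all three inequalities in~\eqref{eq:bounds} are equalities.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mc}}

Let $\D$ and $\D'$ be adjacent, with the changed record in block $r$. Let $E$ be the set of output matrices whose $r$th row lies in $\Delta_n^{(\gamma_r)}$, so that $\mathbb P(\tilde P(\D)\notin E)\leq\delta_r$. The densities $g$ and $g'$ of $\tilde P(\D)$ and $\tilde P(\D')$ are products over rows, and only their $r$th factors can differ. Thus $g\leq e^{\epsilon_r}g'$ on $E$. For every Borel set $T$,
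\[
\prob{\tilde P(\D)\in T}\leq\int_{T\cap E}g+\delta_r
\leq e^{\epsilon_r}\,\prob{\tilde P(\D')\in T}+\delta_r.
\]
Bounding $\epsilon_r$ and $\delta_r$ by their maxima finishes the proof.\hfill$\square$

\section{Admissibility of Both Databases}\label{ap:adm}

The bound~\eqref{eq:eps} can fail on $\Omega_1$ if only one of the two databases is admissible. Take $n=3$, $\gamma\leq\frac13$, and $\eta<\frac14$ with $N\eta\geq2$ an integer. Let
\[
p=(\eta,\;1-2\eta,\;\eta),\qquad
q=(\eta-\tfrac1N,\;1-2\eta+\tfrac1N,\;\eta),\qquad
x=(1-2\gamma,\;\gamma,\;\gamma).
\]
Then $p$ and $q$ come from databases that differ in one record, but $q\notin\Delta_3^{(\eta)}$. Identity~\eqref{eq:ratio} still applies and gives
\[
\frac{f_p(x)}{f_q(x)}
=F\big(k\eta-s,\;k(1-2\eta)\big)\left(\frac{1-2\gamma}{\gamma}\right)^{s}
>F\big(k\eta,\;k(1-2\eta)-s\big)\left(\frac{1-2\gamma}{\gamma}\right)^{s}.
\]
The logarithm of the last expression is the right side of~\eqref{eq:eps}.

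\end{document}
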